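# Half of the Clusters: Sharp Asymptotics for Variational Inference in Well-Specified Dirichlet Process Mixtures of Multivariate Gaussians with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures are routinely fitted by variational inference, but the size and consequences of the approximation error are poorly understood. We determine both for mixtures of unit-covariance Gaussians in fixed dimension $d\ge2$, with an isotropic Gaussian base measure and concentration $\alpha$. The $n$ observations are drawn from the model, the variational objective is optimized globally, and $n\to\infty$. We prove that the relative entropy from the mean field approximation to the posterior is asymptotic to $\frac{\alpha(d+1)}{16}\log^2 n$. Collapsing the mixing weights recovers only $\frac\alpha4\log n$ of this, and collapsing all parameters recovers $\frac{\alpha(d+1)}4\log n$. The exact posterior has about $\alpha\log n$ clusters, while each of the three approximations has asymptotically half as many. When the variational bound is used to estimate the concentration, the estimate converges to $\alpha/2$.

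## 1 Introduction

The Dirichlet process (DP) mixture [1, 2, 3] is a standard model for clustering when the number of clusters is unknown. It lets that number grow with the sample, at a rate set by a concentration parameter. The posterior describes how many clusters the data contain and which observations belong to each.

This posterior must be approximated. The main alternative to sampling [4] is *mean field variational inference* (VB) [5]. *Collapsed variational inference* (CVB) tightens its bound by integrating out the mixing weights [6], and *fully collapsed* inference (FCVB) also integrates out the component parameters [7, 8]. In experiments, collapsing helped noticeably for topic models [7] and much less for DP mixtures [6].

Mukherjee and Blei [9] proposed an explanation. They proved that, with $k$ topics, collapsing improves the bound for a long document by $O(k)$, and they likened a DP mixture to one long document. Their theorem does not cover the DP, where $k$ is infinite. It also leaves open how far either bound is from the truth and what the error does to parameter estimates.

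Other theory addresses related questions. Zhong, Mukherjee and Sen [10] found the worst-case order of the variational error with finitely many topics. Watanabe and Watanabe [11] analyzed the variational free energy of finite Gaussian mixtures, and [12] studies weak limits and phase transitions of variational inference in mixtures. Contraction rates for exact and variational mixture posteriors are known up to logarithmic factors [13, 14]. The treatment of surplus components by exact posteriors has been studied when the truth is a finite mixture [15, 16]. To our knowledge, none of these results gives the leading-order variational error, or the number of variational clusters, for data from a DP mixture.

We obtain both for Gaussian location mixtures in dimension $d\ge2$, with data from the model and globally optimized bounds. The error has order $\log^2n$ and the gain from collapsing has order $\log n$, with explicit constants. All three approximations lose half of the clusters and halve the concentration parameter.

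The mechanism is as follows. A component of weight $w$ overlaps with heavier ones, so the data reveal it only when $w$ exceeds about $n^{-1/2}$. Exact inference pays about $\frac{d+1}2\log(nw^2)$ nats for a visible component and keeps the invisible ones at no leading-order cost. An approximation with independent assignments behaves as though the assignments were observed. It pays about $\frac{d+1}2\log(nw)$ for every component it keeps, so it drops the invisible ones. DP weights are spread evenly on a logarithmic scale, and half of those above $1/n$ lie below $n^{-1/2}$.

## 2 Posterior inference for Dirichlet process mixtures

Let $g_\eta$ be the $N(\eta,I_d)$ density, $g=g_0$, and $H=N(0,\tau^2I_d)$. The model with concentration $a$ draws $v_l\sim\mathrm{Beta}(1,a)$ and $\eta_l\sim H$ independently for $l\ge1$, and sets
$$r_l=\prod_{k\le l}(1-v_k),\qquad w_l=v_lr_{l-1}.$$
For $i=1,\dots,n$, it then draws a label $z_i\sim w$ and a point $x_i\sim g_{\eta_{z_i}}$. We write $K(z)$ for the number of distinct labels.

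The data are generated with $a=\alpha$. Inference may use any $a$ in a fixed compact interval $I\subset(0,\infty)$ that contains $\alpha/2$ and $\alpha$.

For $y\in[0,1]^n$, put $|y|=\sum_iy_i$ and $m(y)=\sum_iy_ix_i/(|y|+\tau^{-2})$. Define the convex functions $A(y)=\log\Gamma(1+|y|)$ and
$$D(y)=\log\int\prod_ig_\eta(x_i)^{y_i}H(d\eta)=\sum_iy_i\log g_{m(y)}(x_i)-\frac{\|m(y)\|^2}{2\tau^2}-\frac d2\log(1+\tau^2|y|).$$
Let $z^j$ be the indicator vector of label $j$, with $N_j=|z^j|$ and $N_{\ge j}=\sum_{k\ge j}N_k$. Integrating out the parameters gives $\log p_a(x,z)=W_a(z)+\sum_jD(z^j)$, where
$$W_a(z)=\log\frac{\Gamma(a)}{\Gamma(a+n)}+\sum_j\Big[A(z^j)-\log\big(1+N_{\ge j}/a\big)\Big].\tag{1}$$

**Variational inference for DP mixtures.** All three methods use independent assignments, $q(z)=\prod_i\phi_{iz_i}$. We allow any $\phi$ that uses finitely many labels. The results also hold if the labels are restricted to $1,\dots,T$ for some $T\ge\alpha\log n$. The prior is not truncated.

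Write $\phi^j$ for column $j$, and put $\gamma_j=|\phi^j|$, $\gamma_{\ge j}=\sum_{k\ge j}\gamma_k$ and $m_j=m(\phi^j)$. Let $\mathrm{Ent}$ denote entropy. VB uses the family $q(v)q(\eta)q(z)$. Optimizing the first two factors gives the following lower bound on $\log p_a(x)$:
$$\mathcal L_{\rm VB}(\phi,a)=\mathrm{Ent}(\phi)+W_a(\phi)+\sum_jD(\phi^j).$$
Here $W_a(\phi)$ is (1) with $\phi^j$ in place of $z^j$.

**Collapsed variational inference for DP mixtures.** Integrating out $v$, or both $v$ and $\eta$, gives
$$\mathcal L_{\rm CVB}=\mathrm{Ent}(\phi)+\mathbb E_qW_a(z)+\sum_jD(\phi^j),\qquad
\mathcal L_{\rm FCVB}=\mathrm{Ent}(\phi)+\mathbb E_qW_a(z)+\sum_j\mathbb E_qD(z^j).$$
By Jensen's inequality, $\mathcal L_{\rm VB}\le\mathcal L_{\rm CVB}\le\mathcal L_{\rm FCVB}\le\log p_a(x)$.

**Accuracy of the algorithms.** For $\mathtt X\in\{\mathtt{VB},\mathtt{CVB},\mathtt{FCVB}\}$, the free energy is $\mathtt X(x)=-\sup_\phi\mathcal L_{\mathtt X}(\phi,\alpha)$. Thus $\mathtt X(x)+\log p_\alpha(x)$ is the least relative entropy from the variational family to the corresponding posterior.

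## 3 Absolute and relative performance of VB and CVB

Throughout, $\alpha,\tau>0$ and $d\ge2$ are fixed and $L=\log n$. In this section, $o(1)$ denotes a quantity tending to zero in probability.

**Theorem 1.** *Let $x_1,\dots,x_n$ be drawn from the model of Section 2, with $d\ge2$ and concentration $\alpha$. For each of the three methods,*
$$\mathtt X(x)+\log p_\alpha(x)=\Big(\frac{\alpha(d+1)}{16}+o(1)\Big)L^2.$$
*Moreover,*
$$\mathtt{VB}(x)-\mathtt{CVB}(x)=\Big(\frac\alpha4+o(1)\Big)L,\qquad
\mathtt{VB}(x)-\mathtt{FCVB}(x)=\Big(\frac{\alpha(d+1)}4+o(1)\Big)L.$$

FCVB is optimal among all joint distributions on $(v,\eta,z)$ under which the assignments are independent and use finitely many labels. The leading error is therefore caused by that independence alone. Unlike the bound in [9], the theorem assumes that the data come from the model.

**Corollary 1.** *In the setting of Theorem 1, the fraction of the VB error removed by collapsing is $(4+o(1))/((d+1)L)$ for CVB and $(4+o(1))/L$ for FCVB.*

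The error per observation tends to zero. It nevertheless changes the answer to the question that the model is usually asked.

**Theorem 2.** *In the setting of Theorem 1, fix one of the three methods and any $a\in I$. Suppose $\mathcal L_{\mathtt X}(\phi,a)$ is within $o(L)$ of its supremum over $\phi$. Then*
$$\mathbb E_q\Big|\frac{K(z)}L-\frac\alpha2\Big|=o(1),$$
*and $(\alpha/2+o(1))L$ labels have $\gamma_j\ge\sqrt n$. Under the exact posterior $p_\alpha(z\mid x)$, the ratio $K(z)/L$ concentrates at $\alpha$.*

**Corollary 2.** *In the setting of Theorem 1, suppose $(\phi,\hat a)$ maximizes one of the three bounds over $\phi$ and $a\in I$ to within $o(L)$. Then $\hat a\to\alpha/2$ in probability.*

### 3.1 Proof

We state four lemmas and deduce the results from them. The lemmas are proved in the supporting material.

For a mixing distribution $G$, let $f_G=\int g_\eta\,G(d\eta)$. Let $G_*=\sum_lw_l\delta_{\eta_l}$ be the distribution that generated the data. Put
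$$f_*=f_{G_*},\quad \ell(f)=\sum_i\log f(x_i),\quad\ell_*=\ell(f_*),\quad
\Delta=\frac{\alpha(d+1)}{16},\quad\kappa=\min\Big\{\frac1{10},\frac1{40\tau^2}\Big\}.$$
Constants $C,c>0$ depend only on $\alpha,\tau,d,I$ and may change between occurrences.

Call $\phi$ *good* if $\mathcal L_{\rm FCVB}(\phi,a)\ge\ell_*-L^3$ for some $a\in I$. Call it *pruned* if it uses exactly the labels $1,\dots,K$ for some $K$, and each has $\gamma_j>n^\kappa$. The lemmas hold with probability tending to one, uniformly over $a\in I$, the three methods, and the indicated $\phi$.

**Lemma 1.** $\log p_\alpha(x)=\ell_*-(2\Delta+o(1))L^2$.

**Lemma 2.** *Some $\phi$ using at most the first $\alpha L$ labels has $\mathcal L_{\rm VB}(\phi,a)\ge\ell_*-(3\Delta+o(1))L^2$.*

An estimate with error $o(L^2)$ cannot count small clusters. The next lemma removes them at a cost of only $O(1)$.

**Lemma 3.** *Let $\phi$ be good and $S=\{j:\gamma_j\le n^\kappa\}$. There is a pruned $\phi'$, obtained by moving the mass of $S$ to labels with $\gamma_j\ge n^{3/4}$ and renumbering, such that*
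$$\mathcal L_{\mathtt X}(\phi',a)\ge\mathcal L_{\mathtt X}(\phi,a)+c\sum_{j\in S}\log(1+\gamma_{\ge j})-C.$$

**Lemma 4.** *Let $\phi$ be good and pruned, with $K$ labels. At least $(\alpha/2-o(1))L$ of them have $\gamma_j\ge\sqrt n$, and*
$$\mathcal L_{\mathtt X}(\phi,a)\le\ell_*-3\Delta L^2-\kappa(K-\alpha L/2)L+o(L^2).\tag2$$
*Also,*
$$(\alpha/4-o(1))L\le\mathcal L_{\rm CVB}(\phi,a)-\mathcal L_{\rm VB}(\phi,a)\le(1/2+o(1))K.\tag3$$
*The same holds for FCVB with both outer expressions multiplied by $d+1$.*

*Proof of Theorems 1 and 2.* Let $\phi$ be within $o(L)$ of optimal. It is good by Lemma 2. By Lemma 3, $\phi'$ is also good and within $o(L)$ of optimal, and
$$\sum_{j\in S}\log(1+\gamma_{\ge j})=o(L).\tag4$$
Lemmas 2 and 4 show that $\phi'$ has $K=(\alpha/2+o(1))L$ labels and that the optimal value is $\ell_*-(3\Delta+o(1))L^2$. With Lemma 1, this gives the first claim of Theorem 1.

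For the second claim, apply the upper bound in (3) at a pruned near-optimizer of the collapsed objective. Apply the lower bound at a pruned near-optimizer of VB.

By (4), the expected number of occupied labels in $S$ is at most $\sum_{j\in S}\min(1,\gamma_j)=o(L)$. Each of the other $K$ labels is empty with probability at most $e^{-n^\kappa}$. Pruning does not change the number of labels with $\gamma_j\ge\sqrt n$. This proves the variational claims of Theorem 2.

Finally, $K(z)/L\to\alpha$ under the prior [17]. The expected posterior probability of an event equals its prior probability, so the same limit holds under the posterior. ∎

*Proof of Corollary 2.* The pruned $\phi'$ is jointly near-optimal with $\hat a$ and has $K=(\alpha/2+o(1))L$ labels. Since each has $\gamma_{\ge j}>n^\kappa$, equation (1) gives
$$\mathcal L_{\mathtt X}(\phi',a)-\mathcal L_{\mathtt X}(\phi',a')=K\log(a/a')-(a-a')L+O(1).$$
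Thus $\hat a$ maximizes $\frac\alpha2\log a-a$ to within $o(1)$. The unique maximizer is $\alpha/2$. ∎

## 4 Conclusion

For well-specified Gaussian location mixtures in dimension at least two, we have found the leading-order error of variational inference and the leading-order gain from collapsing. The gain is half a nat per collapsed parameter of each retained cluster, which is a vanishing fraction of the error. In this setting, the variational cluster count estimates the number of components with weight above about $n^{-1/2}$. The fitted concentration becomes consistent when it is doubled.

The results concern near-global optima, which coordinate ascent need not find. They are also asymptotic in $\log n$, and we report no experiments. When $d\tau^2$ is large, components overlap little, and we expect the limits to require very large samples. Unknown covariances and Pitman–Yor priors are natural next cases. So is $d=1$, where the low-degree interpolation in Lemma 5 fails.

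## Supporting material

We use three published facts about real polynomials of degree at most $b$.

* If $\int P^2dH=1$, then $H(|P|\le t)\le Cb\,t^{1/b}$ [18].
* On a Euclidean ball of radius $R$, $\sup\|\nabla P\|\le b^2\sup|P|/R$ [19].
* Any $N$ such polynomials in $k$ variables realize at most $(CbN)^k$ sign patterns in $\{-,0,+\}^N$ [20, 21].

"With high probability" (w.h.p.) means with probability tending to one. We fix a small $\epsilon>0$ and put
$$M=\lceil3\alpha L\rceil,\qquad J_\pm=\lfloor\alpha(1/2\pm\epsilon)L\rfloor.$$
Errors $O(\epsilon)$ become $o(1)$ on letting $\epsilon$ decrease slowly.

### A.1 Typical parameters

**Lemma 5.** *W.h.p., $\theta=(v,\eta)$ is typical, meaning that $\int e^{\|\eta\|}dG_*\le L$ and the following hold for all distinct $k,l\le M$.*

1. $|\log r_l+l/\alpha|\le L^{2/3}$ *and* $\min(v_l,1-v_l)\ge L^{-C}$.
2. $\|\eta_l\|^2\le C\log L$ *and* $\|\eta_l-\eta_k\|\ge L^{-2}$.
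3. *There is a polynomial $P_l$ of degree at most $C\sqrt L$, with coefficients bounded by $\exp(L^{2/3})$, that equals one at $\eta_l$ and zero at the other first $M$ atoms.*

*Proof.* The variables $-\log(1-v_l)$ are independent exponentials with mean $1/\alpha$. Kolmogorov's inequality and union bounds give items 1 and 2. Almost surely, $w_l$ decays geometrically and $\|\eta_l\|^2=O(\log l)$. Hence
$$\int e^{2\|\eta\|^2}dG_*<\infty\quad\text{almost surely},\tag5$$
which gives the moment condition.

Let $b=\lceil\sqrt{2M}\rceil$. Since $d\ge2$, the polynomials of degree at most $b$ form a space of dimension greater than $M$. Choose one, $P$, with $\int P^2dH=1$ that vanishes at the other $M-1$ atoms and depends only on them. Its Hermite expansion shows that its coefficients are at most $e^{O(b\log b)}$.

The atom $\eta_l$ is independent of $P$. By [18], $|P(\eta_l)|\ge L^{-3b}$ except with probability $CbL^{-3}$. Take $P_l=P/P(\eta_l)$ and a union bound over $l$. ∎

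From now on, estimates are uniform over typical $\theta$, and probabilities are conditional on $\theta$ unless stated otherwise. For $l\le M$, both $w_l$ and $r_l$ equal $e^{-l/\alpha}n^{o(1)}$. In particular, $r_M\le n^{-2}$.

Let $B$ be the centered ball of radius $\sqrt{2L}+\log L$. Then $\int_{B^c}f_*=o(1/n)$, so we may assume that all data lie in $B$. On $B$,
$$g\ge n^{-1-o(1)},\qquad f_*=n^{o(1)}g,\qquad g_\eta=n^{o(1)}g\ \text{ if }\|\eta\|^2=O(\log L).\tag6$$

Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $\|u\|_*^2=\int|u|^2/f_*$. Gaussian integration and $f_*\ge w_1g_{\eta_1}$ give
$$\|g_\eta\|_*+\|\nabla_\eta g_\eta\|_*\le L^Ce^{2\|\eta\|^2}.\tag7$$
If $f-f_*=u+u'$, then splitting according to whether $|u|\ge|u'|$ gives
$$h^2(f,f_*)\le4\|u\|_*^2+2\int|u'|.\tag8$$

### A.2 Bounds on the likelihood

Let $\mathcal F$ be the class of all location mixtures of $N(0,I_d/2)$. It contains all mixtures of the densities $N(\eta,\sigma I_d)$ with $\sigma\ge1/2$. Define
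$$Z(\gamma)=\int Z_\eta(\gamma)H(d\eta),\qquad Z_\eta(\gamma)=e^{-\gamma}\prod_i\Big(1+\frac{\gamma g_\eta(x_i)}{nf_*(x_i)}\Big).$$

**Lemma 6.** *The following hold w.h.p.*

*(a) For all $f\in\mathcal F$, $\ell(f)\le\ell_*-nh^2(f,f_*)+L^C$.*

*(b) For all $K\ge1$ and all $G$ supported on at most $K$ points of $B$, $\ell(f_G)\le\ell_*+C\epsilon KL$.*

*(c) For $0\le\gamma\le n^\kappa$, $\log Z(\gamma)\le C\min(1,\gamma)$.*

*Proof of (a).* This is the covering argument of [13, 22]. Discard atoms of norm above $10\sqrt L$ and expand the exponential to order $\lfloor L^2\rfloor$. Every $f\in\mathcal F$ is then within $n^{-4}$ on $B$ of a bounded polynomial of degree at most $2L^2$. These polynomials lie in a space of dimension $L^C$.

Hence there is a family of $\exp(L^C)$ functions $u$, vanishing outside $B$, such that each $f$ satisfies $f\le u\le f+n^{-3}$ on $B$ for some $u$. For this $u$,
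$$\int\sqrt{uf_*}\le1-h^2(f,f_*)/2+o(1/n).$$
Apply Markov's inequality to $\prod_i\sqrt{u(x_i)/f_*(x_i)}$ and take a union bound.

*Proof of (b).* By (a), we need only consider $G$ with $h^2(f_G,f_*)\le L^C/n$. We divide these into few cells, on each of which an upper bound on the likelihood is nearly constant.

Expand $g_\eta/\sqrt g$ to order $\lfloor L^2\rfloor$ and discard the true atoms beyond $M$. On $B$, this approximates $(f_G-f_*)/\sqrt g$ to within $1/n$ by a polynomial $p_G$. Its degree is $O(L^2)$ both in $x$ and in the $K(d+1)$ weights and coordinates of $G$. The difference $p_G-p_{G'}$ approximates $(f_G-f_{G'})/\sqrt g$ to within $n^{-10}$.

Let $U=\sup_B|p_G|$. By [19], $|p_G|\ge U/2$ on a subset of $B$ of volume at least $L^{-C}$. We also have
$$(\sqrt f-\sqrt{f_*})^2\ge c\min\{(f-f_*)^2/f_*,\ |f-f_*|\}.$$
If $U\ge n^{-1/2}$, these facts and (6) give $h^2(f_G,f_*)\ge Un^{-1/2-o(1)}$. In all cases, therefore,
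$$U\le n^{-1/2+o(1)}.\tag9$$

By [19] again, $B$ contains a grid of $L^C$ points on which every polynomial of this degree attains at least half of its supremum norm. Put $u=n^{-1/2-\epsilon}$. Define the cell of $G$ by the values of $\lfloor p_G/u\rfloor$ on the grid and by $\lfloor n\int_{B^c}f_G\rfloor$.

By (9), the first list is determined by the signs of $n^{\epsilon+o(1)}$ polynomials in the parameters of $G$. The last entry takes at most $L^C$ values, since $\int_{B^c}f_G\le2h^2(f_G,f_*)+2\int_{B^c}f_*$. By [20, 21], there are at most $n^{2\epsilon K(d+1)}$ cells.

Choose a representative $G'$ of each cell, independently of the data. Put $y_G=(f_G-f_*)/(2f_*)\ge-1/2$. Since $\mathbb E\prod_i(1+y_{G'}(x_i))=1$, w.h.p. every representative for every $K$ satisfies
$$\sum_i\log(1+y_{G'}(x_i))\le3\epsilon K(d+1)L.\tag{10}$$
For $G$ in the same cell, concavity gives
$$\sum_i\log\frac{1+y_G(x_i)}{1+y_{G'}(x_i)}\le\sum_i(y_G-y_{G'})(x_i)+2\sum_i\big|(y_G-y_{G'})y_{G'}\big|(x_i).\tag{11}$$

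We have $\sup_B|p_G-p_{G'}|\le2u$. By (9), the last sum in (11) is at most $un^{-1/2+o(1)}\sum_ig(x_i)/f_*(x_i)^2$. By (6) and Markov's inequality, this is at most $n^{-\epsilon+o(1)}$ w.h.p.

For the first sum, consider the linear functional
$$p\mapsto\sum_i\mathbf 1_B(x_i)\frac{p\sqrt g}{f_*}(x_i)-n\int_Bp\sqrt g.$$
It has mean zero and variance at most $n^{1+o(1)}$ on each element of an $L^2(B)$-orthonormal basis of the polynomial space. Its norm is therefore at most $n^{1/2+o(1)}$ w.h.p. So the first sum in (11) is at most $\frac n2\int_B(f_G-f_{G'})+o(1)\le1$.

Finally, $\ell(f_G)-\ell_*\le2\sum_i\log(1+y_G(x_i))$. Now (10) and (11) give (b).

*Proof of (c).* If $\|\eta\|^2\le L/10$, then $\|g_\eta\|_*^2\le\sqrt n$ by (7). For $\gamma\le n^\kappa+1$, it follows that
$$\mathbb EZ_\eta(\gamma)\ge e^{-\gamma^2/n},\qquad\mathbb EZ_\eta(\gamma)^2\le e^{\gamma^2/\sqrt n}.$$
Hence $\mathbb E|Z_\eta(\gamma)-1|\le C\gamma n^{-1/4}$. For the remaining $\eta$, this expectation is at most two, and their $H$-measure is $n^{-1/(20\tau^2)+o(1)}$.

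By the choice of $\kappa$, the sum of $\mathbb E|Z(\gamma)-1|$ over integers $\gamma\le n^\kappa+1$ tends to zero. So w.h.p. $Z\le2$ at all these integers. The function $e^\gamma Z(\gamma)$ is increasing and convex and equals one at zero, which gives (c). ∎

### A.3 Recovering the atoms

The next proof uses Hermite moments and polynomial interpolation, as in [23].

**Lemma 7.** *Suppose $\theta$ is typical, $\int e^{\|\eta\|}dG\le e^{2\sqrt L}$, and $h^2(f_G,f_*)\le L^C/n$. For $l\le M$, the measure $\nu_l=P_l^2G$ satisfies*
$$|\nu_l(\mathbb R^d)-w_l|+\Big\|\int(\eta-\eta_l)d\nu_l\Big\|+\int\|\eta-\eta_l\|^2d\nu_l\le n^{-1/2+o(1)}.\tag{12}$$
*If $t=n^{-b}$ for a fixed $b>0$, then*
$$\big|G(\|\eta-\eta_l\|\le t)-w_l\big|\le n^{o(1)}\big(tw_l+n^{-1/2}t^{-2}\big).\tag{13}$$

*Proof.* Let $P$ have degree $O(\sqrt L)$ and coefficients at most $n^{o(1)}$. Put $\tilde P(x)=\mathbb EP(x+\mathrm i\xi)$, where $\xi$ is standard Gaussian. Then $\int\tilde Pf_G=\int P\,dG$.

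All moments of order $O(\sqrt L)$ under $G$, $G_*$ and $g$ are at most $n^{o(1)}$. By Cauchy–Schwarz,
$$\Big|\int P\,d(G-G_*)\Big|\le h(f_G,f_*)\Big(2\int\tilde P^2(f_G+f_*)\Big)^{1/2}\le n^{-1/2+o(1)}.$$
Cauchy–Schwarz also shows that the true atoms beyond $M$ contribute at most $\sqrt{r_M}\,n^{o(1)}\le n^{-1+o(1)}$ to $\int|P|\,dG_*$.

Taking $P$ to be $P_l^2$, the coordinates of $P_l^2(\eta)(\eta-\eta_l)$, and $P_l^2(\eta)\|\eta-\eta_l\|^2$ proves (12). Outside the ball in (13), $\nu_l$ has mass at most $n^{-1/2+o(1)}t^{-2}$. Inside it, $|P_l^2-1|\le tn^{o(1)}$. This proves (13). ∎

### A.4 Proof of Lemma 1

Let $\Pi$ be the prior. For a draw $\theta'$, the joint density of $\log w_1',\dots,\log w_J'$ is
$$\prod_{l\le J}\alpha v_l'(1-v_l')^{\alpha-1}.\tag{14}$$

**Lower bound.** Put $J=J_+$ and
$$\delta=\min\{r_J/J,\ \min_{l\le J}w_l/2\}=n^{-1/2-\epsilon+o(1)}.$$
Let $E$ be the set of $\theta'$ such that
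$$w_l-\delta\le w_l'\le w_l,\qquad\|\eta_l'-\eta_l\|\le\delta/w_l\qquad(l\le J),$$
and whose normalized remaining atoms $G''$ satisfy $\int e^{2\|\eta\|^2}dG''\le C$. The measure $G''$ is an independent DP draw. By (5), the last condition has probability at least $1/2$ for large $C$.

On $E$ we have $r_l\le r_l'\le2r_l$ for $l\le J$, so each factor of (14) is at least $L^{-C}$. So is the density of each $\eta_l'$. Hence
$$\log\Pi(E)\ge-(d+1)\sum_{l\le J}\log(w_l/\delta)-O(L\log L)=-(2\Delta+O(\epsilon)+o(1))L^2.$$

For $\theta'\in E$, apply (8) to its mixture density, with $u'$ accounting for the true atoms beyond $M$. By (7), the remaining difference has $\|u\|_*\le L^C(\delta+r_J)$. Thus $h^2=o(1/n)$, uniformly on $E$.

The law of the sample under $\Pi(\cdot\mid E)$ is therefore within $o(1)$ of $f_*^{\otimes n}$ in total variation. Its likelihood ratio is at least $1/2$ w.h.p., so $p_\alpha(x)\ge\Pi(E)e^{\ell_*}/2$.

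**Upper bound.** Let $\hat f$ maximize $\ell$ over $\mathcal F$ to within one. Let $E(x)$ be the set of typical parameters whose mixture density is within squared Hellinger distance $L^C/n$ of $\hat f$. By Lemma 6(a), it contains the truth w.h.p.

To bound its prior mass, fix any $\theta\in E(x)$. Apply Lemma 7 with $\theta$ as the center and any other $\theta'\in E(x)$ as $G$. For $l\le J_-$, the ball of radius $L^{-2}/3$ about $\eta_l$ contains at most one of the first $M$ atoms of $\theta'$. By (12), and by Cauchy–Schwarz for the atoms beyond $M$, all other atoms contribute at most $n^{-1/2+o(1)}$ to $\int(1+\|\eta-\eta_l\|)d\nu_l$.

Since $w_l\ge n^{-1/2+\epsilon-o(1)}$, the ball does contain such an atom $(w',\eta')$, and
$$|w'P_l(\eta')^2-w_l|+w'P_l(\eta')^2\|\eta'-\eta_l\|\le n^{-1/2+o(1)}.$$
The gradient of $P_l$ is at most $n^{o(1)}$ on the ball, so
$$\|\eta'-\eta_l\|+|\log(w'/w_l)|\le n^{-1/2+o(1)}/w_l.$$

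The balls are disjoint, and there are at most $M^M$ choices for the labels of these atoms. On the typical set, (14) with $J=M$ is at most $L^{CM}$, and each log weight ranges over an interval of length at most $L$. Thus, for every $x$,
$$\log\Pi(E(x))\le-(d+1)\sum_{l\le J_-}(L/2-l/\alpha)+o(L^2)=-(2\Delta-O(\epsilon)-o(1))L^2.$$

Under the joint law of the truth and the data, for any $t$,
$$\Pr\big(\theta\in E(x),\ p(x\mid\theta)\le e^tp_\alpha(x)\big)\le e^t\int p_\alpha(x)\Pi(E(x))\,dx.$$
Take $t=(2\Delta-C\epsilon)L^2$. The right side tends to zero, and $p(x\mid\theta)=e^{\ell_*}$. ∎

### A.5 The variational bounds and proof of Lemma 2

Put $G_\phi=\sum_j(\gamma_j/n)\delta_{m_j}$ and $f_\phi=f_{G_\phi}$. Every $m_j$ lies in $B$. Define
$$\Phi(\phi)=\sum_{i,j}\phi_{ij}\log\frac{\gamma_jg_{m_j}(x_i)}{n\phi_{ij}}\le\ell(f_\phi),\qquad s(\gamma)=\log\Gamma(1+\gamma)-\gamma\log\gamma+\gamma.$$
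For $\gamma\ge1$, $s(\gamma)=\frac12\log\gamma+O(1)$. For $\gamma\le1$, $0\le s(\gamma)\le\gamma\log(1/\gamma)+\gamma$. Stirling's formula gives
$$\mathcal L_{\rm VB}=\Phi-\sum_j\Big[\frac{\|m_j\|^2}{2\tau^2}+\frac d2\log(1+\tau^2\gamma_j)+\log\Big(1+\frac{\gamma_{\ge j}}a\Big)-s(\gamma_j)\Big]+O(L).\tag{15}$$
We will also use
$$\gamma\log(1/\gamma)\le t\gamma+e^{-t}.\tag{16}$$

*Proof of Lemma 2.* Let $f^\circ$ be the normalized mixture of the first $J_+$ true components. By (7) and (8), $h^2(f^\circ,f_*)=o(1/n)$. So w.h.p. $\ell(f^\circ)\ge\ell_*-1$, and we may compute probabilities as if the data came from $f^\circ$.

Let $\phi$ be the conditional label probabilities under $f^\circ$. By Markov's inequality, w.h.p. $\gamma_{\ge j}\le L^2nr_{j-1}$ for all $j\le J_+$. For fixed $\phi$, the weights $\gamma_j/n$ and locations $m_j$ maximize the penalized expression below. Comparing them with the parameters of $f^\circ$ gives
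$$\Phi-\sum_j\frac{\|m_j\|^2}{2\tau^2}\ge\ell(f^\circ)-\sum_{j\le J_+}\frac{\|\eta_j\|^2}{2\tau^2}\ge\ell_*-O(L\log L).$$
The other terms in the $j$th bracket of (15) total at most $\frac{d+1}2\log(1+\gamma_{\ge j})+C$. The lemma follows from
$$\frac{d+1}2\sum_{j\le J_\pm}(L-j/\alpha)=(3\Delta+O(\epsilon)+o(1))L^2.\qquad∎\tag{17}$$

**Jensen gaps.** As in [9], the gain from collapsing is a sum of Jensen gaps. Let $N$ be a sum of independent Bernoulli variables with mean $\gamma$. If $0\le F''(t)\le C/(1+t)$, Taylor's formula with integral remainder gives
$$\mathbb EF(N)-F(\gamma)\le C\,\mathrm{Var}(N)/(1+\gamma)\le C\min(1,\gamma).\tag{18}$$
This applies to $\log\Gamma(1+t)$, $-\log(1+t/a)$ and $-\log(1+\tau^2t)$.

Put $Y_j=\sum_i(z^j_i-\phi_{ij})(x_i-m_j)$, so that $m(z^j)-m_j=Y_j/(N_j+\tau^{-2})$. Completing the square shows that the remaining part of the gap of $D$ is
$$\tfrac12\,\mathbb E_q\big[\|Y_j\|^2/(N_j+\tau^{-2})\big].\tag{19}$$
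This is at most $CL\min(1,\gamma_j)$. For $\gamma_j\le1$, bound the denominator below by $\tau^{-2}$. Otherwise, use Cauchy–Schwarz with $\mathbb E\|Y_j\|^4\le CL^2\gamma_j^2$ and $\mathbb E(N_j+\tau^{-2})^{-2}\le C\gamma_j^{-2}$.

If $\gamma_j>n^\kappa$, Bernstein's inequality shows that, except with $q$-probability $\exp(-n^c)$,
$$|N_j-\gamma_j|+\|Y_j\|\le\gamma_j^{3/5},\qquad N_{\ge j}\ge\gamma_{\ge j}/2.\tag{20}$$
The quantities to which we apply (20) are polynomially bounded in $n$, so the exceptional event is negligible.

### A.6 Good assignments

Call label $j$ *heavy* if $\gamma_j\ge n^{3/4}$. Put $f_{\rm hv}=\sum_{j\text{ heavy}}(\gamma_j/n)g_{m_j}$.

**Lemma 8.** *W.h.p., every good $\phi$ satisfies*
$$\sum_j\min(1,\gamma_{\ge j})\le CL^3,\qquad\Phi(\phi)\ge\ell_*-L^C,\qquad h^2(f_\phi,f_*)\le L^C/n,$$
*and $f_{\rm hv}\ge(1-n^{-1/9})f_*$ on $B$.*

*Proof.* Let $a'=2\max I$. By (1),
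$$\log p_a(x,z)\le\log p_{a'}(x,z)+CL-c\max_iz_i.$$
Markov's inequality gives $\log p_{a'}(x)\le\ell_*+L$ w.h.p. A good $\phi$ therefore has $\mathbb E_q\max_iz_i\le CL^3$. This expectation is at least $\sum_j(1-e^{-\gamma_{\ge j}})$, which proves the first claim.

By (18) and (19), all Jensen gaps together are $O(L^4)$. Also $\sum_js(\gamma_j)=O(L^4)$. To see this, let $j_0$ be the last label with $\gamma_{\ge j_0}\ge1$. Bound the first $j_0$ terms by $CL$ each, and apply (16) with $t=j-j_0$ to the rest. Now (15) gives the second claim, and Lemma 6(a) gives the third.

The labels that are not heavy have total $G_\phi$-mass at most $CL^3n^{-1/4}$. Apply (13) with $t=n^{-1/8}$. For each $l\le M$, the heavy labels within distance $t$ of $\eta_l$ have mass at least $w_l-n^{-1/8+o(1)}$. These balls are disjoint. For $m$ in the $l$th ball, $g_m\ge(1-Ct\sqrt L)g_{\eta_l}$ on $B$. Summing over $l$ and using (6) and $r_M\le n^{-2}$ proves the last claim. ∎

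### A.7 Proof of Lemma 3

Put $t_i=\sum_{j\in S}\phi_{ij}$. By Lemma 8, $\sum_it_i\le CL^3n^\kappa$. For heavy $j$, put
$$\rho_{ij}=\frac{\gamma_jg_{m_j}(x_i)}{nf_{\rm hv}(x_i)}.$$
Draw $z\sim q$ and independently move each point $i$ with label in $S$ to a label drawn from $\rho_i$. Delete $S$ and renumber the remaining labels in order. The resulting assignments are independent, and their probabilities define a pruned $\phi'$. We compare the objectives term by term.

**Entropy.** Let $e(\cdot)$ be binary entropy. Concavity and subadditivity of entropy give
$$\mathrm{Ent}(\phi')-\mathrm{Ent}(\phi)\ge\sum_it_i\mathrm{Ent}(\rho_i)-\sum_{j\in S}\sum_ie(\phi_{ij}).\tag{21}$$

**Retained labels.** With $\psi$ the digamma function,
$$\partial_iA(y)=\psi(1+|y|),\qquad\partial_iD(y)=\log g_{m(y)}(x_i)-\frac d{2(|y|+\tau^{-2})}.$$
For heavy $j$, these are within $O(n^{-1/4})$ of $\log\gamma_j$ and $\log g_{m_j}(x_i)$, respectively. This holds at $y=\phi^j$, and at $y=z^j$ on the event (20). By convexity, the $A$ and $D$ terms of the heavy labels increase, in each of the three objectives, by at least
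$$\sum_it_i\sum_j\rho_{ij}\log\big(\gamma_jg_{m_j}(x_i)\big)-o(1).$$
Adding the first sum in (21) and using Lemma 8 with $\kappa<1/9$ gives
$$\sum_it_i\log(nf_{\rm hv}(x_i))-o(1)\ge\sum_it_i\log(nf_*(x_i))-o(1).$$

The tail count of a retained label can increase only if a heavy label lies at or after it. That count is then at least $n^{3/4}/2$ on the event (20), and its mean is at least $n^{3/4}$. There are $O(L^3)$ retained labels, so their terms $\log(1+N_{\ge j}/a)$ increase by $o(1)$ in total. This holds both in expectation and with the means substituted.

**Deleted labels.** By Jensen's inequality, their contribution is largest under FCVB. Therefore
$$\mathcal L_{\mathtt X}(\phi',a)-\mathcal L_{\mathtt X}(\phi,a)\ge\sum_{j\in S}(\lambda_j-b_j)-o(1),\tag{22}$$
where $\lambda_j=\mathbb E_q\log(1+N_{\ge j}/a)$ and
$$b_j=\sum_ie(\phi_{ij})+\mathbb E_q\Big[A(z^j)+D(z^j)-\sum_iz_i^j\log(nf_*(x_i))\Big].$$
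If $\gamma_j=0$, then $b_j=0$. Otherwise, the Gibbs variational inequality on $\{0,1\}^n$ gives
$$\sum_ie(\phi_{ij})+\mathbb E_q\Big[D(z^j)+\sum_iz_i^j\log\frac{\gamma_j}{nf_*(x_i)}\Big]\le\gamma_j+\log Z(\gamma_j).$$
With (18) and Lemma 6(c), this yields
$$b_j\le s(\gamma_j)+C\min(1,\gamma_j).$$

Fix a large constant $t_0$. If $j\in S$ and $\gamma_{\ge j}\ge t_0$, Chebyshev's inequality gives $\lambda_j\ge\frac34\log\gamma_{\ge j}$, while $b_j\le\frac12\log\gamma_{\ge j}+C$. Hence $\lambda_j-b_j\ge\frac18\log\gamma_{\ge j}$.

The labels with $\gamma_{\ge j}<t_0$ are those beyond some $j_0$, and all belong to $S$. For them, $\lambda_j\ge c_1\gamma_{\ge j}$ for a constant $c_1>0$. Applying (16) with $t=c_1(j-j_0)/2$ gives
$$\sum_{j>j_0}b_j\le C+\frac{c_1}2\sum_{j>j_0}(j-j_0)\gamma_j=C+\frac{c_1}2\sum_{j>j_0}\gamma_{\ge j}.$$
Substituting both cases into (22) proves the lemma. ∎

### A.8 Proof of Lemma 4

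**Spread of a cluster.** Put $V_j=\sum_i\phi_{ij}\|x_i-m_j\|^2/\gamma_j$. In $\Phi$, replace the $j$th density by $N(m_j,\sigma I_d)$, where $\sigma\in[1/2,2]$. This changes $\Phi$ by
$$\tfrac12\gamma_j\big[(1-1/\sigma)V_j-d\log\sigma\big].$$
The new value is at most the log likelihood of a member of $\mathcal F$. By Lemmas 6(a) and 8, the change is at most $L^C=o(\gamma_j)$. Taking $\sigma$ close to one on either side shows that $V_j=d+o(1)$, uniformly in $j$.

By (19), (20) and Taylor's formula, the Jensen gaps of $A$ and $D$ at label $j$ are
$$\frac1{2\gamma_j}\sum_i\phi_{ij}(1-\phi_{ij})+o(1),\qquad\frac1{2\gamma_j}\sum_i\phi_{ij}(1-\phi_{ij})\|x_i-m_j\|^2+o(1).\tag{23}$$
The gap of the tail-count term is $o(1)$. The expressions in (23) are at most $1/2+o(1)$ and $d/2+o(1)$. This proves the upper bound in (3) and its FCVB version.

**Matching true components.** By Lemma 8, $K\le CL^3$ and Lemma 7 applies to $G_\phi$. Take $t=n^{-\epsilon/4}$ in (13). For each $l\le J_-$, the ball of radius $t$ about $\eta_l$ has $G_\phi$-mass $(1+o(1))w_l$. These balls are disjoint, so there are distinct labels $j(l)$ with
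$$\|m_{j(l)}-\eta_l\|\le t,\qquad\log\gamma_{j(l)}=L-l/\alpha+o(L).\tag{24}$$
Each has $\gamma_{j(l)}\ge\sqrt n$, which proves the first claim.

By (15), Lemma 6(b) and the $O(K)$ bound on the Jensen gaps,
$$\mathcal L_{\mathtt X}(\phi,a)\le\ell_*+C\epsilon KL-\frac{d+1}2\sum_{j\le K}\log\gamma_j+O(K+L).$$
Use (24) and (17) for the matched labels, and $\log\gamma_j>\kappa L$ for the other $K-J_-$. Since $(d+1)/2\ge3/2$, for small $\epsilon$ we obtain
$$\mathcal L_{\mathtt X}(\phi,a)\le\ell_*-(3\Delta-O(\epsilon)-o(1))L^2-\kappa(K-J_-)L.$$
This proves (2).

**The gain is attained.** Let $\rho_{ij}=\gamma_jg_{m_j}(x_i)/(nf_\phi(x_i))$. By Lemmas 6(a) and 8,
$$\sum_{i,j}\Big[\phi_{ij}\log\frac{\phi_{ij}}{\rho_{ij}}-\phi_{ij}+\rho_{ij}\Big]=\ell(f_\phi)-\Phi\le L^C.$$
Every summand is nonnegative, and it is at least $\phi_{ij}$ when $\phi_{ij}\ge e^2\rho_{ij}$.

Consider $j=j(l)$ with $2\alpha\epsilon L\le l\le J_-$. By (24), (6) and $f_\phi\ge f_*/2$ on $B$, we have $\rho_{ij}\le n^{-\epsilon}$ for all $i$. Hence
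$$\sum_i\phi_{ij}^2\le e^2n^{-\epsilon}\gamma_j+L^C=o(\gamma_j/L).$$
Since $\|x_i-m_j\|^2=O(L)$, the gaps in (23) equal $1/2+o(1)$ and $d/2+o(1)$ for these labels. There are $(\alpha/2-O(\epsilon))L$ of them, and all other Jensen gaps are nonnegative. This proves the lower bound in (3) and its FCVB version. ∎
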